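# Sharp Two-Sided Rates for Projection-Free Simple Bilevel Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimise a smooth convex function over the minimisers of a second smooth convex function, on a compact convex set accessed by linear minimisation. Under a Hölderian error bound of order $r$, the ACG-BiO method of Giang has absolute upper-level error $O(K^{-1/r})$ after $K$ iterations. We improve this to $O(1/K)$ with the same linear oracle and without knowing the error bound.

For $r<2$ the new rate is dimension-free in every norm. In the Euclidean setting it holds for every $r$ after $O(m\log^2m)$ oracle calls, where $m$ is the rank of the lower-level objective, whatever the number of variables. Lower bounds for randomised methods show that the rate $1/K$ is optimal. They also show that a delay of order $m$ is unavoidable exactly when $r>2$, or when $r=2$ and the growth constant does not exceed the smoothness constant.

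## 1 Introduction

### 1.1 Problem Description

We consider the simple bilevel problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\chi_1^*:=\arg\min_{z\in S}g(z),\tag{1}
$$

where $S$ is compact and convex and $f,g:\mathbb R^n\to\mathbb R$ are convex and smooth. Let $f^*$ be the optimal value of (1) and let $g^*:=\min_S g$.

A point outside $\chi_1^*$ can have an upper-level value far below $f^*$. An upper bound on $f(x)-f^*$ therefore does not tell us that $f(x)$ is close to the optimal value. This paper studies the two-sided error $|f(x)-f^*|$.

### 1.2 Related Literature

Jiang et al. [12] introduced a conditional gradient method for (1) that minimises linear functions over $S$ cut by a halfspace. Giang [8] made the cut adaptive. The main result there, Theorem 3.7, states that the resulting ACG-BiO method satisfies

$$
g(x_K)-g^*\le O(1/K),\qquad -O(K^{-1/r})\le f(x_K)-f^*\le O(1/K),\tag{2}
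$$

where the lower estimate requires a Hölderian error bound of order $r$. Giang-Tran, Ho-Nguyen and Lee [9] dispensed with the halfspace and obtained the upper-level rate $O(K^{-1/2})$ under quadratic growth. To our knowledge, $K^{-1/r}$ is the best dimension-free two-sided rate known for (1) with linear oracles.

Other work uses projections or proximal steps. Zhang et al. [20] showed that zero-respecting methods cannot control the two-sided error without a further assumption. Boţ et al. [3] and Song, Shi and Jiang [19] analysed regularisation under error bounds.

For single-level problems, Halbey, Welzel and Pokutta [10] reach accuracy $\varepsilon$ with $O(n^2\log(1/\varepsilon))$ linear minimisations. Applied to $f+\lambda g$ with large $\lambda$, their method gives a small two-sided error, at a cost that grows with the number of variables $n$. We remove this dependence on $n$.

### 1.3 Contribution and Outline

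We call the error bound *subcritical* if $r<2$, or if $r=2$ and its constant exceeds the smoothness constant of $g$. Our contributions are the following.

1. In the subcritical case, a frozen-cut method has two-sided error $O(1/K)$ with dimension-free constants (Theorem 3.4). For $r<2$ it needs only the assumptions of [8], and its lower-level gap decays doubly exponentially.
2. In the Euclidean setting, a rank-adaptive method keeps both upper bounds in (2) and also achieves $g(x_K)-g^*\le O(Ke^{-cK/(m\log K)})$. For every $r$, its two-sided error is $O(1/K)$ once $K\gtrsim m\log^2m$. This is our main result (Theorem 4.3).
3. We prove lower bounds that hold even if $f$ and $g$ are given in closed form (Theorem 5.2).

Together these give the following orders for $|f(x_K)-f^*|$.

| Regime | [8] | This paper | Lower bound |
|---|---|---|---|
| Subcritical | $K^{-1/r}$ | $1/K$ | $1/K$ |
| Otherwise, $K\gtrsim m\log^2m$ | $K^{-1/r}$ | $1/K$ | $1/K$ |
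| Otherwise, $K\lesssim m$ | $K^{-1/r}$ | $K^{-1/r}$ | $K^{-1/r}$ |

Section 2 collects assumptions and known tools. Sections 3 and 4 present the two methods, and Section 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and a starting point $x_0\in S$. Write

$$
\Delta(x):=g(x)-g^*,\qquad d(x):=\operatorname{dist}(x,\chi_1^*),\qquad G:=\max_{x\in S}\|\nabla f(x)\|_*.
$$

The first two assumptions are those of [8].

**Assumption 1.** The set $S$ is compact and convex, with diameter at most $D>0$. The convex functions $f,g$ are differentiable at every point of $S$, and their gradients are Lipschitz on $S$ with constants $L_f,L_g>0$.

**Assumption 2.** For some $\alpha>0$ and $r\ge1$, we have $\frac\alpha r\,d(x)^r\le\Delta(x)$ for all $x\in S$.

For $r\ge2$ we work in the following setting.

**Assumption 3.** The norm is Euclidean, and $f,g$ have Lipschitz gradients on all of $\mathbb R^n$ with the constants $L_f,L_g$.

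**Definition 1.** The problem is *subcritical* if Assumptions 1 and 2 hold and either $r<2$, or Assumption 3 holds with $r=2$ and $\alpha>L_g$.

**Definition 2.** The lower level has *rank at most $m$*, where $m\ge1$, if all gradients of $g$ lie in a given subspace $V$ of dimension at most $m$.

The choice $V=\mathbb R^n$ is always available, so Definition 2 does not restrict the class of problems.

The *first-order oracle* returns values and gradients of $f$ and $g$. The *linear oracle* receives a vector $y$ and, optionally, a closed halfspace $H$. It returns some minimiser of $\langle y,\cdot\rangle$ over $S\cap H$, or reports that this set is empty. An iteration of ACG-BiO makes $O(1)$ such calls, so we let $K$ count oracle calls.

### 2.2 Conditional Gradient Method and ACG-BiO

The two lemmas below are known [8, 11, 12]. We include their short proofs.

**Lemma 2.1.** *Let $\phi$ be convex with $L$-Lipschitz gradient on $S$. Let $z_0,s_t\in S$ and $z_{t+1}=z_t+\frac2{t+2}(s_t-z_t)$. If $\phi(z_t)+\langle\nabla\phi(z_t),s_t-z_t\rangle\le\beta$ for all $t<T$, then $\phi(z_T)\le\beta+2LD^2/T$.*

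*Proof.* For $h_t:=\phi(z_t)-\beta$, smoothness gives $(t+1)(t+2)h_{t+1}\le t(t+1)h_t+2LD^2$. Sum over $t<T$. $\square$

The conditional gradient (CG) method uses this update with $s_t$ minimising $\langle\nabla\phi(z_t),\cdot\rangle$ over the feasible set. ACG-BiO with support $\beta\ge g^*$ takes $s_t$ to minimise $\langle\nabla f(z_t),\cdot\rangle$ over

$$
\{s\in S:\ g(z_t)+\langle\nabla g(z_t),s-z_t\rangle\le\beta\}\supseteq\chi_1^*.
$$

Obtain $\beta$ as the value of $g$ after $T$ steps of CG on $g$, and let $x^A$ be the result of $T$ steps of ACG-BiO. Three applications of Lemma 2.1 give

$$
f(x^A)-f^*\le\frac{2L_fD^2}T,\qquad \Delta(x^A)\le\frac{4L_gD^2}T.\tag{3}
$$

**Lemma 2.2.** *Under Assumptions 1 and 2, $f(x)-f^*\ge-G\,(r\Delta(x)/\alpha)^{1/r}$ for all $x\in S$.*

*Proof.* If $\hat x\in\chi_1^*$ is nearest to $x$, then $f(x)\ge f(\hat x)-Gd(x)\ge f^*-Gd(x)$. Apply Assumption 2. $\square$

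### 2.3 Three Classical Inequalities

**Smoothness** [17, Theorem 2.1.5]. If $\phi$ is convex with $L$-Lipschitz gradient on Euclidean $\mathbb R^n$, then for all $x,z$,

$$
\phi(x)\ge\phi(z)+\langle\nabla\phi(z),x-z\rangle+\frac1{2L}\|\nabla\phi(x)-\nabla\phi(z)\|^2.\tag{4}
$$

**Grünbaum's inequality** [14, Lemma 5.12]. Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.

**Šidák's inequality** [18]. For centred jointly Gaussian $X_1,\dots,X_N$ and numbers $b_t\ge0$, we have $\mathbb P(|X_t|\le b_t\ \text{for all }t)\ge\prod_t\mathbb P(|X_t|\le b_t)$.

### 2.4 Motivating Example: Over-parameterised Regression

The application in [8] has training loss $g(x)=\frac12\|Xx-y\|_2^2$, a quadratic validation loss $f$, and an $\ell_1$-ball $S$. Assumptions 1–3 hold with $r=2$, so (2) gives two-sided error $O(K^{-1/2})$.

We may take $V$ to be the row space of $X$. Then $m$ is at most the number of training samples, however many features there are. Theorem 4.3 gives two-sided error $O(1/K)$ for this problem.

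## 3 Frozen-Cut Conditional Gradient-based Bilevel Optimisation Method

### 3.1 Proposed Method

In the subcritical case, $\chi_1^*$ turns out to be the face of $S$ exposed by the gradient of $g$ at a minimiser. We first learn this gradient to high accuracy. We then minimise $f$ with a single fixed cut.

**Algorithm 1: FCG-BiO$(T)$.**

1. Compute $x^A$ as in (3), and set $y_0=\nabla g(x^A)$.
2. For $t=0,\dots,2T$, compute
$$
s_t\in\arg\min_{s\in S}\langle y_t,s\rangle,\qquad y_{t+1}=(1-\theta_t)y_t+\theta_t\nabla g(s_t),
$$
where $\theta_t=1$ for $t<T$ and $\theta_t=T^{-1/2}$ otherwise. Let $z$ be a point among the $s_t$ with the least value of $g$.
3. Starting from $z$, run $T$ steps of CG on $f$ over $S_z:=\{s\in S:\langle\nabla g(z),s-z\rangle\le0\}$. Call the result $x^B$.
4. Return whichever of $x^A,x^B$ has the smaller value of $g$.

The method makes $O(T)$ oracle calls and uses no problem constants.

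Step 2 averages gradients, as in the dual form of CG [2]. Growth of the linearised objective was used to accelerate CG by Dunn [7], and finite termination under weak sharp minima is classical [5]. Here the minimiser need not be unique, and we identify the exact threshold at $r=2$.

### 3.2 Convergence Analysis

Fix $x^*\in\chi_1^*$, and set $y^*:=\nabla g(x^*)$ and $\ell(x):=\langle y^*,x-x^*\rangle$. Optimality and convexity give $0\le\ell\le\Delta$ on $S$. The affine minorant $g^*+\ell$ therefore touches $g$ at every point of $\chi_1^*$, so $\nabla g=y^*$ on $\chi_1^*$, as observed in [15].

Let $\hat x$ denote a nearest point of $\chi_1^*$ to $x$. Expanding $g$ at $\hat x$ gives, for $x\in S$,

$$
\ell(x)\le\Delta(x)\le\ell(x)+\frac{L_g}2d(x)^2,\qquad \|\nabla g(x)-y^*\|_*\le L_gd(x).\tag{5}
$$

In this section, $\mu$, $T_0$ and $C_1,C_2,\dots$ depend only on $\alpha,r,L_g,D$.

**Lemma 3.1.** *If the problem is subcritical, there is $\mu>0$ such that $\ell(x)\ge\mu\,d(x)^r$ for all $x\in S$.*

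*Proof.* For $r=2$, (5) gives the claim with $\mu=(\alpha-L_g)/2$.

For $r<2$, choose $\eta\in(0,1]$ with $L_g(\eta D)^{2-r}\le\alpha/r$. The point $x':=\hat x+\eta(x-\hat x)$ has $d(x')=\eta d(x)\le\eta D$. By (5),

$$
\eta\,\ell(x)=\ell(x')\ge\frac\alpha rd(x')^r-\frac{L_g}2d(x')^2\ge\frac\alpha{2r}\eta^rd(x)^r.
$$

Take $\mu=\alpha\eta^{r-1}/(2r)$. $\square$

**Lemma 3.2.** *If $s$ minimises $\langle y,\cdot\rangle$ over $S$, then $\ell(s)\le\|y-y^*\|_*\,d(s)$.*

*Proof.* Since $\langle y,s-\hat s\rangle\le0$, we have $\ell(s)=\langle y^*,s-\hat s\rangle\le\langle y^*-y,s-\hat s\rangle$. $\square$

Define

$$
\delta_T:=\begin{cases}0,&r=1,\\ 2^{-p^T}\ \text{ with }p:=1/(r-1)>1,&1<r<2,\\ e^{-\sqrt T/2},&r=2.\end{cases}
$$

**Proposition 3.3.** *If the problem is subcritical and $T\ge T_0$, then $\Delta(z)\le C_1\delta_T$.*

*Proof.* Put $E_t:=\|y_t-y^*\|_*$. Each $y_t$ is a convex combination of gradients at points of $S$, so $E_t\le L_gD$. Lemma 3.2 and (5) then give $\Delta(s_t)\le\frac32L_gD\,d(s_t)$. It thus suffices to find $t$ with $d(s_t)\le C_2\delta_T$.

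By Lemmas 3.1 and 3.2,

$$
\mu\,d(s_t)^r\le E_t\,d(s_t).\tag{6}
$$

By (3), (5) and Assumption 2, $E_0\le L_g\big(4rL_gD^2/(\alpha T)\big)^{1/r}$, which tends to zero as $T\to\infty$.

*Case $r=1$.* For $T\ge T_0$ we have $E_0<\mu$, and (6) forces $d(s_0)=0$.

*Case $1<r<2$.* Let $\bar E:=(\mu^p/L_g)^{1/(p-1)}$. For $t<T$, (5) and (6) give

$$
E_{t+1}\le L_gd(s_t)\le L_g(E_t/\mu)^p=\bar E\,(E_t/\bar E)^p.
$$

For $T\ge T_0$ we have $E_0\le\bar E/2$. Induction yields $L_gd(s_{T-1})\le\bar E\,2^{-p^T}$.

*Case $r=2$.* Write $e:=y_t-y^*$, $e':=\nabla g(s_t)-y^*$ and $u:=s_t-\hat s_t$. Assumption 2, (4) and $\langle y_t,u\rangle\le0$ give

$$
\frac\alpha2\|u\|^2\le\Delta(s_t)\le\langle\nabla g(s_t),u\rangle-\frac{\|e'\|^2}{2L_g}\le\langle e'-e,u\rangle-\frac{\|e'\|^2}{2L_g}.
$$

Since $\langle e'-e,u\rangle-\frac\alpha2\|u\|^2\le\|e'-e\|^2/(2\alpha)$, we obtain $\|e'\|^2\le(L_g/\alpha)\|e'-e\|^2$.

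For $T\ge T_0$, the weight $\theta=T^{-1/2}$ satisfies $1-\theta\ge L_g/\alpha$. Hence, for $t\ge T$,

$$
E_{t+1}^2=(1-\theta)\|e\|^2+\theta\|e'\|^2-\theta(1-\theta)\|e'-e\|^2\le(1-\theta)E_t^2.
$$

Thus $E_{2T}\le L_gDe^{-\sqrt T/2}$, and (6) gives $d(s_{2T})\le E_{2T}/\mu$. $\square$

**Theorem 3.4.** *Under Assumption 1, the output $x$ of Algorithm 1 satisfies*

$$
f(x)-f^*\le\frac{2L_fD^2}T,\qquad\Delta(x)\le\frac{4L_gD^2}T.
$$

*If the problem is subcritical, then $\Delta(x)\le C_3\sqrt{\delta_T}$ for $T\ge T_0$. Moreover, $|f(x)-f^*|\le2L_fD^2/T$ for all $T$ beyond a threshold depending only on $\alpha,r,L_f,L_g,D,G$.*

*Proof.* Convexity gives $\chi_1^*\subseteq S_z$, so $f(x^B)-f^*\le2L_fD^2/T$ by Lemma 2.1. Together with (3), this proves the first claim.

Suppose that the problem is subcritical. Since $x^B\in S_z$,

$$
\ell(x^B)=\ell(z)+\langle y^*,x^B-z\rangle\le\Delta(z)+\langle y^*-\nabla g(z),x^B-z\rangle\le\Delta(z)+L_gD\,d(z).
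$$

By Proposition 3.3 and Assumption 2, the right side is at most $C_4\delta_T^{1/r}\le C_4\sqrt{\delta_T}$. By (5) and Lemma 3.1,

$$
\Delta(x^B)\le\Big(1+\frac{L_gD^{2-r}}{2\mu}\Big)\ell(x^B).
$$

This proves the bound on $\Delta(x)$. The last claim follows from Lemma 2.2, because $\delta_T$ decays faster than every power of $T$. $\square$

*Remark 3.1.* For $r=1$ and $T\ge T_0$, the output lies exactly in $\chi_1^*$.

## 4 Rank-Adaptive Bilevel Optimisation Method

### 4.1 Proposed Method

Throughout this section, Assumptions 1 and 3 hold and $\dim V=m$. Let $\Pi$ be the orthogonal projection onto $V$. The number $M:=\|\nabla g(x_0)\|+2L_gD$ bounds $\|\nabla g\|$ within distance $2D$ of $x_0$.

We minimise $F:=f+\lambda g$ for an exponentially large $\lambda$. CG would need order $(L_f+\lambda L_g)D^2/\varepsilon$ steps for this. Our aim is to pay $L_fD^2/\varepsilon$ for $f$ and, *additively*, about $m\log\lambda$ for $g$.

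We use the saddle operator of [1, 10], with one copy for each objective, and recover a feasible point from an accuracy certificate as in [6, 16]. The difference lies in the centre-of-gravity step. Its measure is Gaussian in the variables attached to $f$ and uniform in those attached to $g$.

**Localisation scheme.** Fix $N\ge1$ and a convex body $B\subset\mathbb R^q$, and set $\sigma^2:=5/N$. Let $\nu$ be the product of the Gaussian measure $\gamma:=\mathcal N(0,\sigma^2I_k)$ and the uniform probability measure on $B$. Start from $Q_0=\mathbb R^k\times B$. For $t=0,\dots,N-1$, let $(\xi_t,\zeta_t)$ be the mean of $\nu$ conditioned on $Q_t$, receive a vector $(a_t,c_t)$, and set

$$
Q_{t+1}:=\{(\xi,\zeta)\in Q_t:\ \langle a_t,\xi-\xi_t\rangle+\langle c_t,\zeta-\zeta_t\rangle\le0\}.
$$

**Algorithm 2: Reduce$(\bar x,\varepsilon,N,\lambda)$.**

1. Set $\rho=\sqrt{8L_f\varepsilon}$ and $\bar u=\nabla f(\bar x)$. Let $U=\{u:\|u-\bar u\|\le\rho\}$ and $W=\{v\in V:\|v\|\le\lambda M\}$.
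2. Run the localisation scheme with $k=2n$ and with $B$ the product of two unit balls of $V$, so that $q=2m$. At the point $\xi_t=(\xi_t',\xi_t'')$, $\zeta_t=(\zeta_t',\zeta_t'')$, compute
$$
z_t=\bar x+D\xi_t',\quad u_t=\bar u+\rho\xi_t'',\quad w_t=\bar x+D\zeta_t',\quad v_t=\lambda M\zeta_t'',
$$
and $s_t\in\arg\min_{s\in S}\langle u_t+v_t,s\rangle$. Supply the cut
$$
a_t=\big(D(\nabla f(z_t)-u_t),\ \rho(z_t-s_t)\big),\qquad c_t=\big(D(\lambda\nabla g(w_t)-v_t),\ \lambda M\,\Pi(w_t-s_t)\big).
$$
3. Define
$$
\Psi_t(u,v):=f(z_t)+\langle u,s_t-z_t\rangle+\lambda g(w_t)+\langle v,s_t-w_t\rangle.
$$
Choose convex weights $\omega_t$ that minimise $\max_{(u,v)\in U\times W}\sum_t\omega_t\Psi_t(u,v)$. Return $\bar s=\sum_t\omega_ts_t\in S$.

Step 3 is a second-order cone program in stored data, so Algorithm 2 makes $O(N)$ oracle calls.

**Algorithm 3: Rank-adaptive bilevel optimisation method.** For $J=1,2,\dots$, perform the following epoch with $T=2^J$.

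1. Set $\displaystyle\lambda=\frac{L_fD}{48MT}\exp\Big(\frac T{10mJ}\Big)$ and $\bar x=x_0$.
2. For $j=1,\dots,J$, replace $\bar x$ by Reduce$(\bar x,\varepsilon_j,N_j,\lambda)$, where
$$
\varepsilon_j=2^{-j}L_fD^2,\qquad N_j=10^5\,2^j+\lceil T/J\rceil.
$$
Call the final point $x^C$.
3. Output whichever of $x^C$ and FCG-BiO$(T)$ has the smaller value of $g$.

Let $x_K$ be the output of the last epoch completed within $K$ oracle calls. The method uses $L_f,L_g,D$ and $V$, but neither $\alpha$ nor $r$.

### 4.2 Convergence Analysis

The first lemma contains no dependence on the Gaussian dimension $k$.

**Lemma 4.1.** *In the localisation scheme, $\|\xi_t\|\le\sqrt{10}$ for all $t$. Let $\eta:=e^{-N/(5q)}$. For every $\xi$ with $\|\xi\|^2\le2$ and every $\zeta\in B$, there is $t<N$ such that*

$$
\langle a_t,\xi_t-\xi\rangle+\langle c_t,\zeta_t-\zeta\rangle\le2\sigma\|a_t\|+\eta\max_{\tilde\zeta\in B}\langle c_t,\tilde\zeta-\zeta\rangle.\tag{7}
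$$

*Proof.* Each conditioned measure is log-concave, so Grünbaum's inequality gives $\nu(Q_t)\ge e^{-t}$. By Jensen's inequality, for every $y$,

$$
e^{\langle y,\xi_t\rangle}\le\frac1{\nu(Q_t)}\int e^{\langle y,h\rangle}\,d\gamma(h)\le e^{t+\sigma^2\|y\|^2/2}.
$$

Taking $y=\xi_t/\sigma^2$ gives $\|\xi_t\|^2\le2\sigma^2t\le10$.

Suppose that (7) fails for every $t$. Then every cut is nonzero, and Grünbaum's inequality applied to the discarded sides gives $\nu(Q_N)\le(1-1/e)^N$. Define

$$
Z:=\{h\in\mathbb R^k:\ |\langle a_t,h\rangle|\le2\sigma\|a_t\|\text{ for all }t<N\}.
$$

The failure of (7) implies that every point of $(\xi+Z)\times(\zeta+\eta(B-\zeta))$ survives all the cuts. This set is therefore contained in $Q_N$.

Šidák's inequality gives $\gamma(Z)\ge0.95^N$. Since $Z=-Z$,

$$
\gamma(\xi+Z)=e^{-\|\xi\|^2/(2\sigma^2)}\int_Z\cosh\big(\langle\xi,h\rangle/\sigma^2\big)\,d\gamma(h)\ge e^{-N/5}\,0.95^N.
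$$

The second factor of the product set has uniform measure $\eta^q=e^{-N/5}$. Hence $\nu(Q_N)\ge(0.95e^{-2/5})^N$. This is a contradiction, since $0.95e^{-2/5}>0.636>1-1/e$. $\square$

Let $x^\lambda$ minimise $F$ over $S$, and put $F^*:=F(x^\lambda)$ and $u^*:=\nabla f(x^\lambda)$. Inequality (4) for $f$, convexity of $g$ and optimality of $x^\lambda$ give

$$
\|\nabla f(x)-u^*\|^2\le2L_f\,(F(x)-F^*)\qquad\text{for all }x\in S.\tag{8}
$$

The constant in (8) does not involve $\lambda$, which is what allows us to restart.

**Proposition 4.2.** *Let $\bar x\in S$ satisfy $\|\nabla f(\bar x)-u^*\|^2\le2L_f\varepsilon$. Suppose that*

$$
N\ge10^5L_fD^2/\varepsilon\qquad\text{and}\qquad48\lambda MD\,e^{-N/(10m)}\le\varepsilon.
$$

*Then Algorithm 2 returns a point with $F(\bar s)\le F^*+\varepsilon/2$.*

*Proof.* We first bound the value of the problem in Step 3. Fix $(u,v)\in U\times W$, and apply Lemma 4.1 to

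$$
\xi=\Big(\frac{x^\lambda-\bar x}D,\ \frac{u-\bar u}\rho\Big),\qquad\zeta=\Big(\frac{\Pi(x^\lambda-\bar x)}D,\ \frac v{\lambda M}\Big).
$$

Since $v,v_t,\nabla g(w_t)\in V$, the projections drop out of the inner products. The left side of (7) equals

$$
\begin{aligned}
&\langle\nabla f(z_t),z_t-x^\lambda\rangle+\lambda\langle\nabla g(w_t),w_t-x^\lambda\rangle+\langle u_t+v_t,x^\lambda-s_t\rangle\\
&\qquad+\langle u,s_t-z_t\rangle+\langle v,s_t-w_t\rangle.
\end{aligned}
$$

The third term is nonnegative by the choice of $s_t$. Put $e_t:=\|\nabla f(z_t)-u^*\|$. By (4) and convexity of $g$, the whole expression is at least

$$
\Psi_t(u,v)-F^*+\frac{e_t^2}{2L_f}.
$$

For the right side of (7), use $\|\xi_t\|\le\sqrt{10}$ and $\|\bar u-u^*\|\le\rho/2$ to get

$$
\|a_t\|\le D\big(e_t+\rho/2+\sqrt{10}\,\rho\big)+\rho\big(\sqrt{10}+1\big)D\le De_t+8\rho D.
$$

Each block of $c_t$ has norm at most $2\lambda MD$, so the last term of (7) is at most $8\eta\lambda MD\le\varepsilon/6$. Also, $2\sigma De_t-e_t^2/(2L_f)\le2\sigma^2L_fD^2$. For the index $t$ given by the lemma, we conclude that

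$$
\Psi_t(u,v)-F^*\le\frac{10L_fD^2}N+16\sqrt{\frac{40L_fD^2\varepsilon}N}+\frac\varepsilon6\le\Big(10^{-4}+0.32+\frac16\Big)\varepsilon\le\frac\varepsilon2.
$$

Each $\Psi_t$ is affine, and $U\times W$ is compact and convex. The minimax theorem now gives

$$
\sum_t\omega_t\Psi_t(u,v)\le F^*+\varepsilon/2\qquad\text{for all }(u,v)\in U\times W.\tag{9}
$$

We next pass from (9) to the value $F(\bar s)$. Let $x\in S$ satisfy $F(x)\le F^*+\varepsilon$. Then $\nabla f(x)\in U$ by (8), and $\lambda\nabla g(x)\in W$. Convexity of $f$ and $g$ gives

$$
\Psi_t\big(\nabla f(x),\lambda\nabla g(x)\big)\ge F(x)+\langle\nabla F(x),s_t-x\rangle.
$$

Averaging and using (9), we obtain

$$
F(x)+\langle\nabla F(x),\bar s-x\rangle\le F^*+\varepsilon/2.\tag{10}
$$

Suppose that $F(\bar s)>F^*+\varepsilon$, and choose $x$ on the segment $[x^\lambda,\bar s]$ with $F(x)=F^*+\varepsilon$. Convexity gives $\langle\nabla F(x),x-x^\lambda\rangle\ge\varepsilon$, and $\bar s-x$ is a positive multiple of $x-x^\lambda$. This contradicts (10). Hence $F(\bar s)\le F^*+\varepsilon$, and (10) with $x=\bar s$ proves the claim. $\square$

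**Theorem 4.3 (Main theorem).** *Suppose that Assumptions 1 and 3 hold and that the lower level has rank at most $m$. There is an absolute constant $C$ such that, for all $K\ge C$, Algorithm 3 satisfies*

$$
f(x_K)-f^*\le\frac{CL_fD^2}K,
$$

$$
g(x_K)-g^*\le C\min\left\{\frac{L_gD^2}K,\ M\Big(D+\frac G{L_f}\Big)K\exp\Big(-\frac K{Cm\log K}\Big)\right\}.
$$

*In particular, every accumulation point of $\{x_K\}$ solves (1). If Assumption 2 also holds, then*

$$
|f(x_K)-f^*|\le\frac{CL_fD^2}K\qquad\text{for all }K\ge C\,r\,m\log^2(rm\Lambda),\tag{11}
$$

*where $\Lambda:=2+G/(L_fD)+M/(\alpha D^{r-1})$. If the problem is subcritical, the threshold in (11) can be replaced by one depending only on $\alpha,r,L_f,L_g,D,G$.*

*Proof.* Fix an epoch. For every $j\le J$, we have $N_j\ge10^5L_fD^2/\varepsilon_j$ and

$$
48\lambda MDe^{-N_j/(10m)}\le L_fD^2/T\le\varepsilon_j.
$$

The gradient hypothesis of Proposition 4.2 holds for $j=1$, because $\|\nabla f(x_0)-u^*\|^2\le L_f^2D^2=2L_f\varepsilon_1$. The proposition and (8) then establish it for each following $j$. Thus $F(x^C)\le F^*+L_fD^2/(2T)$.

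Evaluating $F$ at a solution of (1) gives $F^*\le f^*+\lambda g^*$. Therefore

$$
f(x^C)-f^*+\lambda\Delta(x^C)\le\frac{L_fD^2}{2T}.
$$

Since $\Delta(x^C)\ge0$ and $f^*-f(x^C)\le GD$, we obtain

$$
f(x^C)-f^*\le\frac{L_fD^2}{2T},\qquad\Delta(x^C)\le48MT\Big(D+\frac G{L_f}\Big)e^{-T/(10mJ)}.
$$

Both candidates in Step 3 have upper-level gap at most $2L_fD^2/T$, and the output has the smaller lower-level gap. Since $\sum_jN_j=O(T)$, an epoch makes $\Theta(T)$ calls. The last completed epoch therefore has $T=\Theta(K)$.

The first two bounds and the subcritical claim now follow from Theorem 3.4 and Lemma 2.2. The claim about accumulation points follows by continuity.

For (11), we may assume $G>0$. By Lemma 2.2 it suffices to have $\Delta(x_K)\le\frac\alpha r\big(L_fD^2/(GK)\big)^r$. By the exponential bound, this holds once

$$
\frac K{Cm\log K}\ge\log\big(Cr\Lambda^{r+2}K^{r+1}\big).
$$

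The right side is $O(r\log(K\Lambda))$. The condition thus holds when $K/\log^2(K\Lambda)$ exceeds an absolute multiple of $rm$, and hence when $K$ exceeds an absolute multiple of $rm\log^2(rm\Lambda)$. Enlarging $C$ completes the proof. $\square$

*Remark 4.1.* Theorem 4.3 is a statement about oracle complexity. Algorithm 2 queries gradients outside $S$ and computes means of log-concave measures. We do not bound the arithmetic cost of those means, and we have not optimised the constants.

## 5 Lower Bounds

### 5.1 Construction

The simplex is the standard hard set for linear oracles [11, 13], and random signs are a standard device against randomised methods [4]. We combine them to hide one point that changes $f^*$, even from an oracle that accepts halfspaces.

Fix $K\ge1$, $N:=32K+2$ and $0<\tau\le R$. Write points of $\mathbb R^{N+1}$ as $(w,t)$, and let $e_i$ be the coordinate vectors of $\mathbb R^N$. Let $b_1=1$, and let $b_2,\dots,b_N$ be independent uniform signs. Define

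$$
S_0:=\operatorname{conv}\{Rb_ie_i:i\le N\}\times[-\tau,\tau],\qquad S_\pm:=\operatorname{conv}\big(S_0\cup\{(0,\pm\tau)\}\big).
$$

All three sets contain $x_0:=(Re_1,0)$ and have Euclidean diameter at most $3R$.

**Lemma 5.1.** *There are valid linear oracles for $S_0,S_+,S_-$ with the following property. For fixed $f$ and $g$, any randomised method making at most $K$ linear-oracle calls receives the same answers on all three sets with probability at least $3/4$.*

*Proof.* The oracle keeps a set $I$ of unread signs, initially $\{2,\dots,N\}$. Let

$$
Q:=\operatorname{conv}\big(\{Rb_ie_i:i\notin I\}\cup\{\pm Re_i:i\in I\}\big),\qquad P:=Q\times[-\tau,\tau].
$$

While $|I|\ge2$, the polytope $P$ contains all three sets. The oracle then answers a query $(y,H)$ by repeating the following trial.

If $P\cap H$ is empty, it reports this. Otherwise it chooses, by a fixed rule, a vertex $(w,t)$ of $P\cap H$ that minimises $\langle y,\cdot\rangle$. This point lies on a face of $P$ of dimension at most one, so $w$ is a vertex of $Q$ or lies on an edge of $Q$.

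The oracle reads the signs belonging to the one or two vertices involved and updates $I$. If all these vertices have the form $Rb_ie_i$, it returns $(w,t)$. This point lies in $S_0$ and is a valid answer for all three sets. Otherwise it starts another trial. Once $|I|<2$, it gives any valid answer for the actual set.

While $|I|\ge2$, no segment $[-Re_i,Re_i]$ is an edge of $Q$, because its midpoint is also the midpoint of another such segment. A trial therefore tests at most two distinct unread signs, and it succeeds with conditional probability at least $1/4$.

The expected number of signs read during $K$ calls is thus at most $8K$. Reaching $|I|<2$ requires reading $N-2=32K$ signs. By Markov's inequality, this has probability at most $1/4$. $\square$

### 5.2 Complexity Analysis

**Theorem 5.2.** *Fix $L_f,L_g,D,G,\alpha>0$ and $r\ge1$. Consider any randomised method that knows $f$ and $g$, makes at most $K$ linear-oracle calls, and outputs a number $\hat f$. Each statement below holds on some instance in $\mathbb R^{32K+3}$ that satisfies Assumptions 1–3 and has $\|\nabla f\|\le G$ on $S$.*

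*(a) With $g\equiv0$ and $R:=\min\{D/3,G/L_f\}$, with probability at least $3/8$,*

$$
|\hat f-f^*|\ge\frac{L_fR^2}{4(32K+2)}.
$$

*(b) Suppose that $r>2$, or that $r=2$ and $\alpha\le L_g$. Let $R$ be the largest number in $(0,D/3]$ with $\alpha(3R)^{r-2}\le rL_g/2$. With probability at least $3/8$,*

$$
|\hat f-f^*|\ge\frac{GR}{5(32K+2)^{1/r}}.
$$

*Proof.* In each part we give two instances with the same $f$ and $g$, whose optimal values differ by twice the claimed bound. By Lemma 5.1, the outputs on the two instances agree with probability at least $3/4$. The error therefore reaches the bound on one of them with probability at least $3/8$. Averaging allows us to fix the signs.

(a) Take $\tau=R$ and $f(w,t)=\frac{L_f}2\|w\|^2$. Assumption 2 holds because $\chi_1^*=S$. The optimal value is $L_fR^2/(2N)$ on $S_0$ and $0$ on $S_+$.

(b) Put $\tau:=RN^{-1/r}$ and $\kappa:=(\tau/R)^{r-2}\le1$, so that $\kappa\tau^2=R^2/N$. Take

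$$
f(w,t)=Gt,\qquad g(w,t)=\frac{L_g}2\big(\|w\|^2+\kappa t^2\big).
$$

Consider the points of $S_+$ that put weight $\theta$ on $S_0$. Their coordinate $t$ ranges over $[(1-2\theta)\tau,\tau]$, and the least value of $\|w\|^2$ is $\theta^2R^2/N$. The least value of $g$ among them is

$$
\frac{L_gR^2}{2N}\big(\theta^2+\max\{1-2\theta,0\}^2\big),
$$

which is minimised at $\theta=2/5$. The unique minimiser $(w^*,t^*)$ of $g$ on $S_+$ therefore has $t^*=\tau/5$. By symmetry, $f^*=\pm G\tau/5$ on $S_\pm$.

It remains to verify Assumption 2. For $x=(w,t)\in S_\pm$, let $A_1:=\|w-w^*\|\le2R$ and $A_2:=|t-t^*|\le2\tau$. Optimality of $(w^*,t^*)$ gives $\Delta(x)\ge\frac{L_g}2(A_1^2+\kappa A_2^2)$. Hence

$$
d(x)^r\le2^{r/2-1}(A_1^r+A_2^r)\le(3R)^{r-2}(A_1^2+\kappa A_2^2)\le\frac r\alpha\Delta(x).\qquad\square
$$

**Corollary 5.3.** *Under Assumptions 1–3, fix $L_f,L_g,D,\alpha,r$ and upper bounds $G>0$ and $M\ge3L_gD$. Let $\mathcal K(\varepsilon,m)$ be the least number of oracle calls needed to find, with probability at least $2/3$, a point $x\in S$ with*

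$$
|f(x)-f^*|\le\varepsilon\qquad\text{and}\qquad g(x)-g^*\le\varepsilon
$$

*on every instance of rank at most $m$, in any dimension. As $\varepsilon\to0$, uniformly in $m$, we have $\mathcal K(\varepsilon,m)=\Theta(1/\varepsilon)$ in the subcritical case. In every other case,*

$$
\Omega\Big(\frac1\varepsilon+\min\{\varepsilon^{-r},m\}\Big)\le\mathcal K(\varepsilon,m)\le O\Big(\frac1\varepsilon+\min\Big\{\varepsilon^{-r},\ m\log^2\frac1\varepsilon\Big\}\Big).
$$

*Proof.* Apply Theorem 5.2 with $\hat f=f(x)$. Part (a) gives $\Omega(1/\varepsilon)$ for every $m$. Part (b) applies whenever $32K+3\le m$, and gives the other term of the lower bound.

The subcritical upper bound is in Theorem 4.3. In the other cases, the $O(1/K)$ bounds and Lemma 2.2 give $O(\varepsilon^{-r})$. If $m\le\varepsilon^{-r}$, then $\log m=O(\log(1/\varepsilon))$, and (11) gives $O(1/\varepsilon+m\log^2(1/\varepsilon))$. $\square$

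## 6 Conclusion

We have improved the two-sided rate $O(K^{-1/r})$ of [8, Theorem 3.7] to the optimal $O(1/K)$. In the subcritical case the improvement is dimension-free. In the remaining Euclidean cases it takes effect after a number of calls that is nearly linear in the rank of the lower-level objective, and no method can avoid a delay linear in that rank.

Three questions remain open: closing the logarithmic gap in Corollary 5.3, extending Theorem 4.3 to general norms, and replacing the means in Algorithm 2 by an inexpensive update.

## References

[1] K. Asgari and M. J. Neely. Projection-free non-smooth convex programming. arXiv preprint, 2022.

[2] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25, 2015.

[3] R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389.

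[4] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

[5] J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31, 1993.

[6] B. Cox, A. Juditsky, and A. Nemirovski. Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators. *Journal of Optimization Theory and Applications*, 172, 2017.

[7] J. C. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. *SIAM Journal on Control and Optimization*, 17, 1979.

[8] T. K. H. Giang. Design and analysis of bilevel optimisation algorithms. AMSI Vacation Research Scholarship report, supervised by N. Ho-Nguyen, 2022–23.

[9] K.-H. Giang-Tran, N. Ho-Nguyen, and D. Lee. A projection-free method for solving convex bilevel optimization problems. arXiv:2311.09738.

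[10] J. Halbey, K. Welzel, and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

[11] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[12] R. Jiang, N. Abolfazli, A. Mokhtari, and E. Yazdandoost Hamedani. A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. *AISTATS*, 2023.

[13] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[15] O. L. Mangasarian. A simple characterization of solution sets of convex programs. *Operations Research Letters*, 7, 1988.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

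[17] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

[19] W. Song, X. Shi, and R. Jiang. Sharp regularization bounds for simple bilevel optimization: a value function approach. arXiv:2612.28016.

[20] H. Zhang, L. Chen, J. Xu, and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.
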